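# A Short Proof of the Optimality of Spatial Cross-Validation, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Jiang, Ling, Lu, Tjøstheim and Zhang (2020) states that leave-one-out cross-validation selects an asymptotically optimal bandwidth for kernel density estimation from a mixing lattice process. We give a short, self-contained proof based on a single moment bound. For a fixed bandwidth and a kernel of Hölder exponent above 1/2, it gives optimality in integrated and mean integrated squared error under their conditions. Rougher kernels are covered under faster mixing and further bounds on joint densities. The same argument treats the average squared error with a matched weight, and Abramson's adaptive estimator with a known pilot density. The theorem cannot be proved in its printed generality: we give counterexamples for very rough kernels and for the average squared error with an unmatched weight.

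**Keywords:** Adaptive bandwidth; cross-validation; degenerate U-statistic; kernel density estimation; mixing random field.

## 1 Introduction

A data-driven bandwidth is asymptotically optimal if its error, divided by the smallest error of any candidate bandwidth, tends to one. For least squares cross-validation with independent data this property goes back to Hall (1983) and Stone (1984); see also Marron and Härdle (1986) and Marron (1987). Hall (1992) treated a version of the adaptive estimator of Abramson (1982). Hart and Vieu (1990) and Kim and Cox (1997) considered mixing time series.

Jiang et al. (2020), referred to below as JLLTZ, studied spatial cross-validation (SCV) on a lattice. Their Theorem 3.3 asserts optimality in integrated (ISE), mean integrated (MISE) and average (ASE) squared error. Their argument extends a moment inequality of Gao et al. (2008) by ordering the sites in each coordinate. It also uses a Fourier estimate, an expansion of the MISE and several separate remainder calculations.

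This paper makes three contributions.

First, we derive optimality from one moment bound, which needs no ordering of the sites, Fourier analysis or coupling. For a fixed bandwidth and a kernel of Hölder exponent $\beta>1/2$, our assumptions are weaker than those of JLLTZ. Every $\beta>0$ is allowed if the mixing exponent is large enough and sufficiently many joint densities are bounded.

Second, we show that the printed theorem needs correction. For any polynomial mixing rate, ISE optimality fails for some Hölder kernel. ASE optimality fails, even for independent data, unless the ASE is reweighted.

Third, the hypotheses of the adaptive part of the printed theorem contradict one another. Our proof supplies a nonvacuous version, for a known pilot density and a sensitivity parameter $\delta\le 1/r$, where $r$ is the kernel order. We do not treat estimated pilots.

The idea is to round the evaluation point to a fine grid. Each term of a moment expansion then becomes an inner product of two random vectors. The term is small by mixing if one of its sites is far from all the others, and the remaining terms are few.

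The ingredients have precedents. The decomposition of the criterion is that of Marron (1987) and JLLTZ. Separating an isolated index in a degenerate U-statistic is the method of Yoshihara (1976). Dehling and Wendler (2010) adapted it to strong mixing through the discretisation of Bradley (1983), and Shen et al. (2020) use related product expansions. Up to its constant, our covariance lemma is a special case of an inequality of Dehling and Philipp (1982).

Section 2 defines the estimator, Section 3 states the results and Section 4 discusses the corrections. The assumptions are listed in Appendix A, and all proofs are in Appendix B. Numbered references to JLLTZ follow the authors' manuscript and its supplement.

## 2 Spatial adaptive density estimation: The setting

Let $\{X_{\mathbf i}:\mathbf i\in\mathbb Z^N\}$ be a stationary $\mathbb R^d$-valued field with marginal density $f$, and let $X$ denote a variable with this density. The field is observed on a rectangle of $n$ sites, over which all bold indices range. Limits are taken as $n\to\infty$, with no restriction on the shape of the rectangle.

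For a kernel $K$ and a fixed scale function $s\ge0$, put

$$\hat f_h(x)=\frac1{nh^d}\sum_{\mathbf j}s(X_{\mathbf j})^dK\Big(\frac{(x-X_{\mathbf j})s(X_{\mathbf j})}{h}\Big).\tag{2.1}$$

The choice $s=1$ gives the fixed-bandwidth estimator. The choice $s=f^\delta$ gives the adaptive estimator with known pilot, and $\delta=1/2$ is Abramson's rule. As in the proofs of JLLTZ, the geometric mean that normalises the local bandwidths is absorbed into $h$.

For a weight $w\ge0$ vanishing outside a compact set $S$, define

$$ISE(h)=\int(\hat f_h-f)^2w,\qquad MISE(h)=E\,ISE(h),$$

$$ASE(h)=\frac1n\sum_{\mathbf i}\{\hat f_h(X_{\mathbf i})-f(X_{\mathbf i})\}^2v(X_{\mathbf i}).$$

We call the weight $v$ *matched* if it is bounded, vanishes outside $S$ and satisfies $fv=w$ (cf. Marron and Härdle 1986).

## 3 Optimality of the spatial cross-validation bandwidth

Let $\hat f_h^{(\mathbf i)}$ be the estimator (2.1) computed from the $n-1$ sites other than $\mathbf i$. The SCV bandwidth $\hat h$ minimises

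$$SCV(h)=\int\hat f_h^2w-\frac2n\sum_{\mathbf i}\hat f_h^{(\mathbf i)}(X_{\mathbf i})w(X_{\mathbf i})$$

over $\mathcal H_n=[ah_n,bh_n]$, where $h_n=n^{-1/(2r+d)}$ and $0<a<b<\infty$. Put

$$T=\int f^2w-\frac2n\sum_{\mathbf i}f(X_{\mathbf i})w(X_{\mathbf i}),$$

which does not depend on $h$. The first result compares the criterion with the ISE.

**Theorem 3.1** Under assumptions (K), (D), (W), (S) and (M) of Appendix A,

$$\sup_{h\in\mathcal H_n}\frac{|SCV(h)-ISE(h)-T|}{MISE(h)}=o_P(1).$$

If (F) also holds, the ratio is $O_P(n^{-d/\{2(2r+d)\}})$ along every nonrandom sequence $h\in\mathcal H_n$.

The second compares the three error measures.

**Theorem 3.2** Assume (K), (D), (W), (S) and (M). Let $\Delta$ be the ISE, or the ASE with a matched weight. Then

$$\sup_{h\in\mathcal H_n}\Big|\frac{\Delta(h)}{MISE(h)}-1\Big|=o_P(1).$$

Together they give the main theorem.

**Theorem 3.3** Assume (K), (D), (W), (S) and (M). Let $\Delta$ be the ISE, the MISE, or the ASE with a matched weight. Then

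$$\frac{\Delta(\hat h)}{\inf_{h\in\mathcal H_n}\Delta(h)}\to1\quad\text{in probability}.\tag{3.1}$$

**Remark:** For $s=1$ and $\beta>1/2$, these assumptions follow from those of Theorem 3.3(i) of JLLTZ, including its tacit condition $\int fw>0$. This is checked in Appendix A.

## 4 Discussion of the conditions

(1) JLLTZ allow any Hölder exponent, with a polynomial mixing rate that does not depend on it. This is not enough.

**Proposition 4.1** Let $N=d=1$, $r=2$, $s=1$ and $\mu>8$. There are a process with mixing exponent $\mu$, a kernel of Hölder exponent $\beta=1/(400\mu)$ and a weight, satisfying all hypotheses of Theorem 3.3(i) of JLLTZ, for which the ISE ratio in (3.1) tends to infinity in probability along a subsequence.

Our assumption (M) asks for a mixing exponent of order $1/\beta$ as $\beta\to0$, so this order cannot be improved. We do not determine the exact threshold. The example satisfies the mixing condition of JLLTZ in its form (A.3). We leave open whether their exponent suffices for $\beta\le1/2$ under the stronger form (A.2).

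(2) JLLTZ define the ASE with $v=w$. By Theorem 3.2, that quantity approximates the MISE with weight $fw$, whereas SCV targets the weight $w$.

**Proposition 4.2** Take independent standard normal data, the triangular kernel, $s=1$ and $v=w=1_{[0,1]}$. If $a$ is small enough and $b$ large enough, the ASE ratio in (3.1) converges in probability to a constant greater than one.

(3) For $\delta>0$, JLLTZ assume that $K$ has compact support (their (K1)) and that its Fourier transform is $O(e^{-|\xi|^2/2})$ (their (K4)). The second condition makes $K$ real analytic, and the first then forces $K=0$. Their Theorems 3.3(ii) and 3.4 therefore hold vacuously as printed.

Theorem 3.3 above does not use (K4), and it admits both compactly supported and Gaussian kernels. It covers $s=f^\delta$ for $\delta\le1/r$ when $\inf_Sf>0$. The bound on $\delta$ controls the bias from remote observations with very large bandwidths (cf. Terrell and Scott 1992). Every $\delta>0$ is covered if the pilot is clipped from below.

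## Appendix A: Mixing and regularity assumptions

For $\sigma$-fields $\mathcal F$ and $\mathcal G$, let

$$\alpha(\mathcal F,\mathcal G)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F,\ B\in\mathcal G\}.$$

For sets of sites, $\alpha(I,J)$ refers to the $\sigma$-fields generated by the corresponding variables. The letters $c$ and $C$ denote positive constants that may change from line to line.

**(K)** $\int K=1$, and the moments of $K$ of orders $1,\dots,r-1$ vanish, where $r\ge2$. For some $\beta\in(0,1]$,

$$|K(u)|+\frac{|K(u)-K(u')|}{|u-u'|^\beta}\le C(1+|u|)^{-d-r-2}\qquad(0<|u-u'|\le1).$$

We write $q$ for the least integer greater than $1/(2\beta)$.

**(D)** $f$ is $r$ times continuously differentiable. The variables at any $6q$ or fewer distinct sites have a joint density bounded by $C$.

**(W)** $w\ge0$ is bounded and vanishes outside the compact set $S$, and $\int fw>0$.

**(S)** $s$ is bounded and $f\le Cs^r$. On a neighbourhood of $S$, $s$ is positive and $r$ times continuously differentiable.

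**(M)** For some $\mu>N(4q+r/\beta)$, we have $\alpha(\{\mathbf i\},J)\le C\,\mathrm{dist}(\mathbf i,J)^{-\mu}$ whenever $\mathbf i\notin J$ and $|J|<6q$.

The last condition is used only for the rate in Theorem 3.1. Here $\hat K(\xi)=\int e^{-i\xi\cdot u}K(u)\,du$.

**(F)** $\int\sup_{y:s(y)>0}|\hat K(\xi/s(y))|\,d\xi<\infty$.

**Remarks:** (i) Assume the hypotheses of Theorem 3.3(i) of JLLTZ, with $\beta>1/2$, so that $q=1$. Their kernel is symmetric with a nonzero moment of order $r$. Hence $r\ge2$, and (K) holds.

Their mixing condition is $\alpha(I,J)\le C\psi(|I|,|J|)\,\mathrm{dist}(I,J)^{-\mu}$, where either $\psi(p,p')\le\min(p,p')$ (their (A.2)) or $\psi$ grows polynomially (their (A.3)). Their requirement on $\mu$ is equivalent to $\mu>4Nr$. This implies (M), since $4+r/\beta<4+2r\le4r$.

Their (D2)(ii), averaged over superfluous conditioning variables, bounds the conditional density of $p$ variables given $p'$ others for $p'\le p\le3$. As $f$ is bounded, (D) follows by induction on the number of sites.

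(ii) Assumption (S) holds for $s=1$. If $\inf_Sf>0$, it holds for $s=f^\delta$ with $\delta\le1/r$. It also holds for $s=\max(f,c)^\delta$ with any $\delta>0$ and $0<c<\inf_Sf$.

(iii) For $s=1$, (F) says that $\hat K$ is integrable, a property that JLLTZ use in their (B.37). The Gaussian kernel satisfies (F) for every bounded $s$.

## Appendix B: Proofs

Throughout, $n$ is large. Write $h=th_n$ with $t\in[a,b]$, and put

$$\eta=h_n^d,\qquad m=n\eta=h_n^{-2r},\qquad K_t(u)=t^{-d}K(u/t).$$

For $x\in S$ and $y\in\mathbb R^d$, let

$$\kappa_t(x,y)=s(y)^dK_t\{(x-y)s(y)/h_n\},\qquad k_t(x,y)=\kappa_t(x,y)-E\kappa_t(x,X).$$

On $S$ we then have

$$\hat f_h=f+B_t+V_t,\qquad B_t=E\hat f_h-f,\qquad V_t(x)=\frac1m\sum_{\mathbf j}k_t(x,X_{\mathbf j}).\tag{B.1}$$

We shall show that $MISE\ge c/m$ and that all remainders are $o_P(1/m)$.

### B1 Auxiliary lemmas and their proofs

Write $g_t\preceq G$ if $|g_t|\le CG$ and $|g_t-g_{t'}|\le C|t-t'|^\beta G$ for all $t,t'\in[a,b]$. Such bounds may be multiplied and integrated. Our envelope is

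$$G(x,y)=\eta+1_{S^+}(x)\,\ell\Big(\frac{x-y}{h_n}\Big),\qquad \ell(u)=(1+|u|)^{-d-r-1},$$

where $S^+$ is the closed 1-neighbourhood of $S$.

Let $Q=(m\log n)^{1/\beta}$. A grid of cubes of side $h_n/Q$ divides $S$ into *cells* $A$. Choose a point $x_A$ in each cell, and put $[x]=x_A$ for $x\in A$.

**Lemma B.1** (i) We have $G\le2$, $G([x],y)\le CG(x,y)$ and $\sum_AG(x_A,y)\le CQ^d$. Moreover,

$$EG(x,X)\le C\eta,\qquad\int_SG(x,y)\,dx\le C\eta,\qquad\int_SG(x,y)G(x,y')\,dx\le C\eta\,G(y,y').$$

(ii) Consider a product of at most $4q$ factors $G(X_{\mathbf i},X_{\mathbf j})$, involving $D\le6q$ distinct sites. If the graph with edges $\{\mathbf i,\mathbf j\}$ has $D'$ components, the product has expectation at most $C\eta^{D-D'}$.

(iii) We have $\kappa_t\preceq G$, $k_t\preceq G$ and $|k_t(x,y)-k_t([x],y)|\le CQ^{-\beta}G(x,y)$.

**Proof.** (i) The function $\ell$ is integrable and changes by a bounded factor over a unit distance, and there are $O(Q^d/\eta)$ cells. This gives every bound but the last.

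In the last bound, only the product of the two $\ell$ terms needs attention. If $y\notin S^+$, the first of them is at most $\eta$. If $y\in S^+$, one of them is at most $C\ell\{(y-y')/h_n\}$, by the triangle inequality. In both cases the remaining factor integrates to $O(\eta)$.

(ii) Since $G\le2$, we may keep only a spanning forest, which has $D-D'$ edges. Expand each $G$ into its two terms. In each resulting product the $\ell$ terms form a forest, and every tree has a variable confined to $S^+$. Bound the joint density of the variables involved by $C$, and integrate from the leaves towards the confined variables. Each edge contributes $O(\eta)$.

(iii) By (K), $|K(u/t)-K(u/t')|\le C(|u||t-t'|)^\beta(1+|u|)^{-d-r-2}$. (If the two arguments are more than 1 apart, bound the two values separately.) Thus $K_t\preceq\ell$, and

$$\kappa_t(x,y)\preceq s(y)^d\ell\{(x-y)s(y)/h_n\}.$$

By (K) again, replacing $x$ by $[x]$ changes $\kappa_t$ by at most $CQ^{-\beta}$ times the right side.

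For a small fixed $c$ and $|x-y|\le c$, the value $s(y)$ is bounded below, so the right side is at most $C\ell\{(x-y)/h_n\}$. For $|x-y|>c$ it is at most $C\eta$, because $\ell(u)\le|u|^{-d}$. Centring preserves these bounds, since $EG(x,X)\le C\eta\le CG$. ∎

**Lemma B.2** On $S$, $B_t\preceq h_n^r$.

**Proof.** Let $\nu_x$ be the image of the measure $(s^df)(x-u)\,du$ under the map $u\mapsto z=us(x-u)$. We claim that there is a polynomial $p_x$ of degree less than $r$, with $p_x(0)=f(x)$, such that

$$\int_{|z|\le\varepsilon}|\nu_x(dz)-p_x(z)\,dz|\le C\varepsilon^{d+r}\qquad(\varepsilon>0,\ x\in S).\tag{B.2}$$

For $s=1$ this is Taylor's formula. In general, for small $c$ the map is a $C^r$ diffeomorphism on $|u|<c$, uniformly in $x\in S$, with Jacobian $s^{d-1}(s-u\cdot\nabla s)$. This part of $\nu_x$ therefore has density

$$\frac{sf}{s-u\cdot\nabla s},$$

where $s$, $f$ and $\nabla s$ are evaluated at $x-u$ and $u=u(z)$. Each of $sf$, $s$ and $u\cdot\nabla s$ is a polynomial in $u$ up to $O(|u|^r)$, and $u(z)$ is of class $C^r$. Hence the density is $p_x(z)+O(|z|^r)$ near zero, and the coefficients of $p_x$ are bounded.

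Since $f\le Cs^r$, the region $|u|\ge c$ puts mass at most

$$C\int_{|u|\ge c}(\varepsilon/|u|)^{d+r}du\le C\varepsilon^{d+r}$$

on $\{|z|\le\varepsilon\}$. This proves (B.2) for small $\varepsilon$. For larger $\varepsilon$ it holds because $\nu_x$ has bounded mass and $\deg p_x<r$.

The moment conditions on $K$ give

$$B_t(x)=\eta^{-1}\int K_t(z/h_n)\{\nu_x(dz)-p_x(z)\,dz\}.$$

Using $K_t\preceq\ell$ and (B.2) on dyadic shells, we obtain

$$B_t\preceq\eta^{-1}\sum_{j\ge0}2^{-j(d+r+1)}(2^jh_n)^{d+r}=2h_n^r.\qquad∎$$

Mixing enters only through the inequality of Ibragimov (1962). If $Y$ and $Z$ are real, bounded by 1, and measurable with respect to $\mathcal F$ and $\mathcal G$ respectively, then

$$|\mathrm{cov}(Y,Z)|\le4\alpha(\mathcal F,\mathcal G).\tag{B.3}$$

**Lemma B.3** Let the finite real vectors $(Y_A)$ and $(Z_A)$ be measurable with respect to $\mathcal F$ and $\mathcal G$ respectively. If $\sum_A|Y_A|\le1$ and $\sum_AZ_A^2\le1$, then

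$$\Big|\sum_A\mathrm{cov}(Y_A,Z_A)\Big|\le7\alpha(\mathcal F,\mathcal G).$$

**Proof.** Put $W_A=E(Y_A\mid\mathcal G)-EY_A$. The left side equals $|E\sum_AW_AZ_A|$, which is at most $E(\sum_AW_A^2)^{1/2}$.

For independent random signs $\epsilon_A$, Khintchine's inequality gives $(\sum_AW_A^2)^{1/2}\le\sqrt3\,E_\epsilon|\sum_A\epsilon_AW_A|$. For fixed signs, $E|\sum_A\epsilon_AW_A|$ is the covariance of $\sum_A\epsilon_AY_A$ with the sign of $\sum_A\epsilon_AW_A$. By (B.3) this is at most $4\alpha(\mathcal F,\mathcal G)$, and $4\sqrt3<7$. ∎

All remainders will be expressed through four sums. In the last three, $g$ vanishes outside $S$.

$$\begin{aligned}
U_0(g)&=\sum_{\mathbf i}\{g(X_{\mathbf i})-Eg(X)\},\\
U_1(g,k)&=\sum_{\mathbf i\ne\mathbf j}\Big\{g(X_{\mathbf i})k(X_{\mathbf i},X_{\mathbf j})-\int g(x)k(x,X_{\mathbf j})f(x)\,dx\Big\},\\
U_2(g,k,k')&=\sum_{\mathbf i\ne\mathbf j}\eta^{-1}\int g(x)k(x,X_{\mathbf i})k'(x,X_{\mathbf j})\,dx,\\
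U_3(g,k,k')&=\sum_{\mathbf i,\mathbf j,\mathbf l}\Big\{g(X_{\mathbf i})k(X_{\mathbf i},X_{\mathbf j})k'(X_{\mathbf i},X_{\mathbf l})-\int g(x)k(x,X_{\mathbf j})k'(x,X_{\mathbf l})f(x)\,dx\Big\}.
\end{aligned}$$

Let $p$ denote the number of summation indices, so that $p=1,2,2,3$ respectively. If $|g|\le1$ and $|k|,|k'|\le G$, Lemma B.1(i) bounds the summands by

$$CG(X_{\mathbf i},X_{\mathbf j})\quad(p=2),\qquad CG(X_{\mathbf i},X_{\mathbf j})\{G(X_{\mathbf i},X_{\mathbf l})+G(X_{\mathbf j},X_{\mathbf l})\}\quad(p=3).\tag{B.4}$$

The next lemma is the moment bound on which the theorems rest.

**Lemma B.4** Suppose that $|g|\le1$, $|k|,|k'|\le G$ and $Ek(x,X)=Ek'(x,X)=0$. Suppose also that $k$ and $k'$ are constant in $x$ on each cell. Then, uniformly over such functions,

$$\|U_0\|_{2q}=O(n^{1/2}),\qquad\|U_1\|_{2q}+\|U_2\|_{2q}=o(n),\qquad\|U_3\|_{2q}=O(nm^{1/2}).$$

**Proof.** Expand $EU^{2q}$ as a sum over lists of $2pq$ sites. Each term is the expectation of a product of $2q$ bounded summands. For a given list, let $D$ be the number of distinct sites. Let $\rho$ be the largest distance from an entry to its nearest other entry.

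*Counting.* Let $R\ge1$ and $D\ge pq$. There are at most

$$Cn^{pq}R^{N(D-pq)}\tag{B.5}$$

lists with $D$ distinct sites and $\rho\le R$. To see this, link entries that are at most $R$ apart. Every cluster has at least two entries, so there are at most $pq$ clusters. Select $pq$ of the distinct sites, including one from each cluster. These can be placed in at most $n^{pq}$ ways, and every other site is within $2pqR$ of one of them. Summing over all $D$, at most $Cn^{pq}R^{Npq}$ lists have $\rho\le R$.

*Size.* For $p\ge2$, each product in (B.4) connects the sites of its summand. By Lemma B.1(ii), a term is therefore at most $C\eta^{\max(D-2q,0)}$ in absolute value. For $p=2$ it is also at most $C\eta$, because $\mathbf i\ne\mathbf j$.

*Mixing.* If $\rho>0$, some site occurs only once and lies at distance $\rho$ from the rest of the list. We claim that the term is then at most

$$C\Lambda\rho^{-\mu},\qquad\text{where }\Lambda=1\text{ for }p=1\text{ and }\Lambda=Q^{d/2}\text{ for }p\ge2.\tag{B.6}$$

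For $p=1$ this follows from (B.3) and (M). Otherwise put $g_A=g1_A-E(g1_A)(X)$ and $c_A=\eta^{-1}\int_Ag$. The summands of $U_1$, $U_2$ and $U_3$ are, respectively,

$$\sum_Ag_A(X_{\mathbf i})k(x_A,X_{\mathbf j}),\quad\sum_Ac_Ak(x_A,X_{\mathbf i})k'(x_A,X_{\mathbf j}),\quad\sum_Ag_A(X_{\mathbf i})k(x_A,X_{\mathbf j})k'(x_A,X_{\mathbf l}).$$

Every random factor here has mean zero. Since $|c_A|\le Q^{-d}$, Lemma B.1(i) gives

$$\sum_A|g_A|\le2,\qquad\sum_A|c_Ak(x_A,y)|\le C,\qquad\sum_Ak(x_A,y)^2\le C\Lambda^2,$$

and the same holds for $k'$.

Separate the factor containing the isolated site from all the others, and absorb the other $2q-1$ summands into the latter. The term becomes a sum over $A$ of covariances between the coordinates of two vectors. One vector has $\ell^1$ norm at most $C$, and the other has $\ell^2$ norm at most $C\Lambda$. Lemma B.3 and (M) give (B.6).

*Summation.* Apply the count and (B.6) on the ranges $2^jR<\rho\le2^{j+1}R$. The lists with $\rho>R$ then contribute at most

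$$C\Lambda n^{pq}R^{Npq-\mu}.\tag{B.7}$$

For $p=1$, the choice $R=1$ gives $EU_0^{2q}=O(n^q)$.

For $p\ge2$, take $R^N=1/(\eta\log n)$. There are three kinds of lists.

- Those with $\rho>R$ contribute $o(n^{pq}\eta^q)$ by (B.7), because $\Lambda=\eta^{-r/\beta}(\log n)^{d/(2\beta)}$ and $\mu/N-3q-r/\beta>q$.
- Those with $\rho\le R$ and a given $D>pq$ contribute, by (B.5) and the size bound, at most
$$Cn^{pq}\eta^{(p-2)q}(R^N\eta)^{D-pq}=o(n^{pq}\eta^{(p-2)q}).$$
- For a given $D\le pq$ there are at most $Cn^D$ lists. By the size bound, they contribute $O(n^{2q}\eta)$ if $p=2$ and $O(n^{2q}m^q)$ if $p=3$.

Since $n^{3q}\eta^q=n^{2q}m^q$, the lemma follows. ∎

**Lemma B.5** Evaluate the four sums at $g=g_t\preceq1$ and $k=k'=k_t$. Then

$$E\sup_t|U_0|=O(n^{1/2}),\qquad E\sup_t(|U_1|+|U_2|)=o(n),\qquad E\sup_t|U_3|=o(nm).$$

**Proof.** For $p\ge2$, first replace $k_t(x,y)$ by $k_t([x],y)$. By Lemma B.1(iii), each summand changes by at most $CQ^{-\beta}$ times its bound (B.4), for all $t$ at once. By Lemma B.1(ii), the sum of these bounds has expectation $O(nm^{p-1})$. The replacement therefore costs $O(nm^{p-2}/\log n)$, which is negligible.

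Let $Z_t$ be the resulting sum, and let $\varepsilon_n$ be its bound in Lemma B.4. The sum is linear in each argument, and $k_t([x],y)\preceq G(x,y)$. Applying Lemma B.4 also to the increments of the arguments gives

$$\|Z_t\|_{2q}\le C\varepsilon_n,\qquad\|Z_t-Z_{t'}\|_{2q}\le C\varepsilon_n|t-t'|^\beta.$$

The largest of the $2^j$ increments on the $j$th dyadic partition of $[a,b]$ thus has expectation at most $C\varepsilon_n2^{j/(2q)-j\beta}$. These bounds are summable because $2q\beta>1$. As $Z_t$ is continuous in $t$, it follows that $E\sup_t|Z_t|\le C\varepsilon_n$. ∎

### B2 Proofs of the theorems

We repeatedly use the identity $h_n^rn^{-1/2}=\eta^{1/2}/m$.

**Lemma B.6** We have $E\sup_{\mathcal H_n}|ISE-MISE|=o(1/m)$ and $\inf_{\mathcal H_n}MISE\ge c/m$.

**Proof.** Put

$$g_t(y)=\eta^{-1}\int B_t(x)k_t(x,y)w(x)\,dx,\qquad\gamma_t(y)=\eta^{-1}\int k_t(x,y)^2w(x)\,dx.$$

By Lemmas B.1 and B.2, $g_t\preceq h_n^r$ and $\gamma_t\preceq1$. Squaring in (B.1) gives

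$$ISE(h)=\int B_t^2w+\frac{E\gamma_t(X)}m+\frac{2U_0(g_t)}n+\frac{U_0(\gamma_t)+U_2(w,k_t,k_t)}{nm}.$$

The first two terms are nonrandom. By Lemma B.5, the others have expected supremum $o(1/m)$. This proves the first assertion, and it remains to bound $E\gamma_t(X)$ from below.

Since $E\kappa_t(x,X)=O(\eta)$,

$$E\gamma_t(X)=\iint(s^{2d}f)(x-h_nu)\,K_t\{us(x-h_nu)\}^2\,w(x)\,du\,dx+O(\eta).$$

Along any convergent sequence of values of $t$, Fatou's lemma gives a lower limit of at least $b^{-d}\int K^2\int s^dfw>0$. Compactness of $[a,b]$ completes the proof. ∎

**Proof of Theorem 3.1.** Substituting (B.1) and its leave-one-out version into the definitions gives

$$SCV(h)-ISE(h)-T=-\frac{2U_0(B_tw)}n-\frac{2U_1(w,k_t)}{(n-1)m}.\tag{B.8}$$

By Lemmas B.2 and B.5, the two terms are $O_P(\eta^{1/2}/m)$ and $o_P(1/m)$, uniformly in $t$. Lemma B.6 gives the first assertion.

Under (F), Fourier inversion gives $k_t(x,y)=\int e^{i\xi\cdot x/h_n}b_\xi(y)\,d\xi$, where $Eb_\xi(X)=0$ and $\int\sup_y|b_\xi(y)|\,d\xi\le C$. A summand of $U_1(w,k_t)$ is then $\int a_\xi(X_{\mathbf i})b_\xi(X_{\mathbf j})\,d\xi$, where $a_\xi$ is the centred version of $w(x)e^{i\xi\cdot x/h_n}$. Applying (B.3) to real and imaginary parts yields (B.6) with $\Lambda=1$, without rounding.

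In $EU_1^2$, the lists with two distinct sites contribute $O(n^2\eta)$. Every other term is $O(\eta^2)$ by Lemma B.1(ii). The same counting, now for the second moment and with $R^N=\eta^{-1/2}$, gives

$$EU_1^2\le Cn^2(\eta+R^{2N}\eta^2+R^{2N-\mu})\le Cn^2\eta.$$

Hence (B.8) is $O_P(\eta^{1/2}/m)$. Dividing by the MISE gives the stated rate. ∎

**Proof of Theorem 3.2.** For the ISE, apply Lemma B.6. For the ASE, the relation $fv=w$ gives $ASE-ISE=n^{-1}U_0\{(B_t+V_t)^2v\}$, where $V_t$ is held fixed in the centring. Expanding the square,

$$ASE(h)-ISE(h)=\frac{U_0(B_t^2v)}n+\frac{2U_1(B_tv,k_t)}{nm}+\frac{U_3(v,k_t,k_t)}{nm^2}+O\Big(\frac{h_n^r}m\Big).$$

The last term collects the $n$ diagonal terms omitted from $U_1$. By Lemmas B.2 and B.5, the right side is $o_P(1/m)$ uniformly in $t$. ∎

**Proof of Theorem 3.3.** By Theorems 3.1 and 3.2, there is $\varepsilon_n=o_P(1)$ such that $|SCV-T-\Delta|\le\varepsilon_n\Delta$ throughout $\mathcal H_n$. Therefore, for every $h\in\mathcal H_n$,

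$$(1-\varepsilon_n)\Delta(\hat h)\le SCV(\hat h)-T\le SCV(h)-T\le(1+\varepsilon_n)\Delta(h).$$

Taking the infimum over $h$ proves (3.1). ∎

### B3 Proofs of the counterexamples

Nothing in this section is needed for the theorems.

**Proof of Proposition 4.1.** We hide a random frequency in the data. A few observations cannot detect it, but a rough kernel resonates with it at some bandwidth.

*Construction.* Take $n_1$ large and $n_{j+1}=2^{n_j}$. Put

$$L_j=n_j^2,\qquad\omega_j=n_j^{4\mu},\qquad\lambda_j=n_j^{-1/100}=\omega_j^{-\beta},$$

so that $\sum_j\lambda_j\le1/2$. Define the symmetric probability density

$$K(u)=c_0(1-|u|)_+\Big(1+\sum_j\lambda_j\cos\omega_ju\Big).$$

It is $\beta$-Hölder, since $\sum_j\omega_j^{-\beta}\min(2,\omega_j\varepsilon)\le C\varepsilon^\beta$. The triangular kernel has a nonnegative integrable Fourier transform. Hence $\hat K$ is integrable, $0\le\hat K\le1$, and $\hat K(\omega_j)\ge c_0\lambda_j/2$.

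Let $f$ be the convolution of $1_{[0,1]}$ with a smooth compactly supported density. Its Fourier transform vanishes on $2\pi\mathbb Z\setminus\{0\}$. Let $w$ be the indicator of an interval containing a neighbourhood of the support of $f$.

Let $\Xi_j$ be the set of positive multiples $\xi$ of $2\pi$ with $\omega_j/\xi\in\mathcal H_{n_j}$. It has at least $\omega_j$ elements. Independently for each level $j\ge1$, construct a process $Y^j$ as follows.

- Give each integer an independent uniform priority in $[0,1]$ and an independent uniform mark in $\{-1,1\}\times\Xi_j$.
- Let site $i$ use the mark $(\sigma_{ji},\xi_{ji})$ of the integer with highest priority in $[i,i+L_j)$.
- Given the marks used, let the $Y_i^j$ be independent, with densities $f(x)(1+\lambda_j\sigma_{ji}\cos\xi_{ji}x)$.

The process $Y^j$ is stationary, and its restrictions to two sets at distance at least $L_j$ are independent.

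Finally, independently at each site, let $X_i=Y_i^j$ with probability $\lambda_j$. With the remaining probability, draw $X_i$ afresh from $f$. Given all the marks used, the $X_i$ are independent, with densities

$$f_i(x)=f(x)\Big(1+\sum_j\lambda_j^2\sigma_{ji}\cos\xi_{ji}x\Big)\le2f(x).$$

The marginal density is thus $f$. All joint and conditional densities of $p$ variables at distinct sites are at most $(2\sup f)^p$. It remains to check the mixing condition.

*Mixing.* Consider $p\le\lambda_j^{-2}$ variables of level $j$ that share one mark. Let $(\sigma,\xi)$ and $(\sigma',\xi')$ be independent marks. The $\chi^2$ divergence of the law of these variables from $f^{\otimes p}$ is

$$E\big(1+\tfrac12\lambda_j^2\sigma\sigma'1\{\xi=\xi'\}\big)^p-1\le1/\omega_j.$$

Their total variation distance from $f^{\otimes p}$ is therefore at most $\omega_j^{-1/2}=L_j^{-\mu}$.

Given the priorities, any $p$ sites fall into at most $p$ independent groups of this kind. Hence the law of any $p$ variables of level $j$ is within $p^{100\mu}L_j^{-\mu}$ of $f^{\otimes p}$. This remains true for $p>\lambda_j^{-2}$, since the bound then exceeds one.

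Let $I$ and $J$ be finite sets at distance $\rho$. If every level with $L_j>\rho$ is replaced by an independent sample from $f$, the observations on $I$ and on $J$ become independent. Consequently

$$\alpha(I,J)\le3(|I|+|J|)^{100\mu}\sum_{j:L_j>\rho}L_j^{-\mu}\le6(|I|+|J|)^{100\mu}\rho^{-\mu}.$$

This is the mixing condition of JLLTZ in the form (A.3), with $\mu>4Nr=8$.

*Failure of optimality.* Let $n=n_j$ and $\lambda=\lambda_j$, and let $j\to\infty$. With probability at least $(L_j-n+1)/(L_j+n-1)\to1$, the sites $1,\dots,n$ share one mark $(\sigma,\xi)$ at level $j$. Put

$$g(x)=f(x)(1+\lambda^2\sigma\cos\xi x),\qquad\bar f=\frac1n\sum_{i=1}^nf_i.$$

Then $\|\bar f-g\|_{L^2}=o_P(n^{-1/5})$. Indeed, the higher levels contribute $O(\lambda_{j+1}^2)$. The lower levels contribute an average of bounded centred variables with dependence range $L_{j-1}=(\log_2n)^2$.

Now condition on the marks used, and write $K^h=h^{-1}K(\cdot/h)$. By Hoeffding (1963), an average of $n$ independent variables bounded by $B$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/(2B^2)}$. Apply this with $B=Cn^{1/5}$ on a grid of polynomial size in $(x,h)$, and interpolate by Hölder continuity. Uniformly in $x$ and $h\in\mathcal H_n$, we obtain

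$$\hat f_h=K^h*\bar f+o_P(n^{-1/5}),\qquad\frac1n\sum_i(K^h*\bar f)(X_i)=\int(K^h*\bar f)\bar f+o_P(n^{-1/5}).$$

Leaving out one observation changes $\hat f_h$ by $O(n^{-4/5})$. Up to a uniform error $o_P(n^{-1/5})$, therefore, $SCV(h)$ equals $\int(K^h*g)^2-2\int(K^h*g)g$ and $ISE(h)$ equals $\int(K^h*g-f)^2$.

Put $z(h)=\hat K(h\xi)$. Since $f$ is Lipschitz and $K$ is even,

$$(K^h*g)(x)=f(x)\{1+\lambda^2\sigma z(h)\cos\xi x\}+O(h).$$

The integrals of $f^2\cos\xi x$ and $f^2\cos2\xi x$ are $O(1/\xi)$. With $c_f=\frac12\int f^2$, it follows that, uniformly on $\mathcal H_n$,

$$SCV(h)=-2c_f+c_f\lambda^4\{z(h)^2-2z(h)\}+O_P(n^{-1/5}),$$

$$ISE(h)=c_f\lambda^4z(h)^2+O_P(n^{-1/5}).$$

At $h^*=\omega_j/\xi\in\mathcal H_n$ we have $c_0\lambda/2\le z(h^*)\le1$. The inequality $SCV(\hat h)\le SCV(h^*)$ thus gives $2z(\hat h)\ge c_0\lambda/2-o_P(\lambda)$. With probability tending to one,

$$ISE(\hat h)\ge c\lambda^6=cn^{-3/50}.$$

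On the other hand, $h\xi$ ranges over an interval of length at least $(1-a/b)\omega_j$, and $\hat K$ is integrable. Some $h\in\mathcal H_n$ therefore has $z(h)\le C/\omega_j$. Hence $\inf_{\mathcal H_n}ISE=O_P(n^{-1/5})$, and the ratio diverges. ∎

**Proof of Proposition 4.2.** For independent data and a weight $u\in\{w,fw\}$, the elementary bias–variance expansion gives, uniformly on $[a,b]$,

$$m\,MISE_u(th_n)\to L_u(t)=\frac{t^4}4\Big(\int x^2K(x)\,dx\Big)^2\int(f'')^2u+\frac1t\int K^2\int fu.$$

The function $L_u$ has a unique minimiser $t_u>0$. Its fifth power is a constant, depending only on $K$, times $\int fu/\int(f'')^2u$.

Both $f$ and $(f'')^2/f=(1-x^2)^2f$ are strictly decreasing on $[0,1]$. Their covariance under the probability density proportional to $fw$ is therefore positive. This says that

$$\frac{\int(f'')^2fw}{\int f^2w}>\frac{\int(f'')^2w}{\int fw},$$

so $t_{fw}<t_w$.

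Let $[a,b]$ contain both values. Theorem 3.3 for the MISE gives $\hat h/h_n\to t_w$ in probability. The weight $v=w$ is matched to $fw$, so Theorem 3.2 gives $m\,ASE(th_n)\to L_{fw}(t)$ in probability, uniformly in $t$. The ASE ratio therefore converges to $L_{fw}(t_w)/L_{fw}(t_{fw})>1$. ∎
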